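# Energy-Aware Task Offloading over Routes of $k$ Resources: The Optimal Polynomial-Time Ratio Is $2-\Theta(1/\sqrt k)$ Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

***Abstract*—An offloaded task competes for every link and server on its route, and speeding these resources up costs energy. This paper asks how close an efficient online controller can come to the optimal latency under a time average energy cost budget. Each device has an explicit list of routes of at most $k$ resources, and each resource has an arbitrary convex nondecreasing power curve. For every fixed $k$, we design a randomized controller that runs in expected polynomial time per slot. If the system states are independent with periodic distributions and the per-slot energy cost is bounded, it meets the budget asymptotically and has expected latency ratio $2-1/(4000\sqrt k)$, up to a tunable additive term. The ratio depends on neither the power curves nor the frequency ranges. We also prove that, for an absolute constant $C_0$ and all large $k$, ratio $2-C_0/\sqrt k$ is unattainable in polynomial time unless NP ⊆ BPP, even for one slot with fixed speeds. The same bounds hold for the social optimum of weighted affine congestion games with listed strategies of size at most $k$. The main tool is a dependent rounding that preserves marginals and reduces collisions on every resource by a fraction of order $1/\sqrt k$.**

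***Index Terms*—Online Task Offloading, Frequency Scaling, Dependent Rounding, Hardness of Approximation**

## I. Introduction

A task sent to the edge crosses an access link and a fronthaul link before it reaches a server. With multi-hop transport or service function chains, it uses more resources still. Each resource is shared, so every routing decision delays other devices. The operator can compensate by raising clock frequencies, but only within its energy budget.

Liu *et al.* [1] formulated this trade-off as an online problem with three resources per task. Their controller has a guaranteed latency ratio of $2.62R_F$ at best, where $R_F$ is the largest ratio between the highest and lowest frequency of a server. This leaves open what actually limits an efficient controller: the hardware, the varying system states, or the coupling between resources.

We show that, in the worst case, the limit comes from the coupling, and we determine how it depends on the number $k$ of resources on a route.

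There are three difficulties. First, a loss in latency must not be accompanied by a multiplicative loss in energy, or the budget is violated. Second, independent randomized rounding stops at ratio 2, and the standard configuration relaxation can certify an improvement of order $1/k$ at most. Third, moving two devices apart on one resource may bring them together on another. To reach order $1/\sqrt k$, we combine two roundings so that the gain of the second cancels the unwanted correlations of the first.

The main contributions are as follows.

- We prove that ratio $2-C_0/\sqrt k$ is unattainable in polynomial time for all large fixed $k$, unless NP ⊆ BPP (Theorem 1).
- We design a marginal-preserving rounding of a lifted linear program that reduces collisions by a fraction $\Omega(1/\sqrt k)$ on all resources simultaneously (Theorem 2).
- For fixed $k$ and convex nondecreasing power curves, we obtain expected latency ratio $2-1/(4000\sqrt k)$ in one slot, with no loss in the energy term (Theorem 3). The ratio carries over to the online problem under independent, periodically distributed states with bounded costs (Theorem 4).

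The bounds match in the order of the distance from 2, not in its constant. The algorithm covers the model of [1], where $k=3$, but the hardness result concerns large $k$. The running time is $n^{O(k^2)}$ for input length $n$. The results are theoretical, and we report no simulations.

Section II reviews related works, and Section III gives the model. Section IV simplifies the problem and proves its hardness. Section V presents and analyzes the algorithm. Section VI concludes.

## II. Related Works

Offloading with shared bandwidth and computation is often treated as a congestion game. In [2], Jošilo and Dán obtain a constant ratio through equilibrium computation. In [3], Liu *et al.* use a similar approach for service function chains. The model with frequency scaling and an energy budget is due to [1]. Our outer control loop is the drift-plus-penalty method of Neely [4], as in [1], and its analysis is standard.

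With fixed speeds, the one-slot problem minimizes a sum of squared loads. In [5], Makarychev and Sviridenko give ratio $2+\epsilon$ for such objectives by rounding a configuration relaxation independently. In [6], Paccagnan and Gairing prove that 2 is optimal for linear congestion games when strategy sizes are unrestricted.

For one resource per task, independent rounding can be beaten by the strong negative correlation introduced by Bansal *et al.* [7]. In [8], Im and Li obtain ratio $4/3$ for squared loads in that case, which is better than our bound at $k=1$. Further bipartite rounding schemes appear in [9], [10]. We know of no published ratio below 2 for general routes with $k\ge2$, nor of a published tight dependence on $k$.

Several of our ingredients have precedents. Shearer [11] and Barak *et al.* [12] obtain an advantage of order $1/\sqrt{\text{degree}}$ on triangle-free instances, and our split into leaders and followers follows [12]. Our instances need not be triangle-free. We handle this with local distributions in the style of Sherali and Adams [13] and the correlated sampling of Kleinberg and Tardos [14].

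Our reduction uses a variant of Feige's partition systems [15] and Trevisan's random sparsification [16]. From Lee and Manurangsi [17] we take the idea of starting with a much larger gap to avoid a logarithmic loss.

| Symbol | Meaning |
|---|---|
| $I$, $k$ | number of devices, maximum number of resources on a route |
| $\omega_r\in[F_r^L,F_r^U]$, $g_r$ | speed and power curve of resource $r$ |
| $\alpha_t$, $\beta_t$, $D$ | decision, system state, period |
| $L_t$, $C_t$, $\bar C$ | latency, energy cost, budget |
| $x_e$, $y_{ef}$ | single and pair marginals of the relaxation |
| $P_{ef}$ | probability that plans $e$ and $f$ are both chosen |
| $\rho_k$ | $2-1/(4000\sqrt k)$ |

TABLE I: Important Notations

## III. System Model and Problem Formulation

### A. System Model

The system has $I$ devices and finitely many resources, and time is slotted. Resource $r$ runs at a speed $\omega_r\in[F_r^L,F_r^U]$, where $F_r^L>0$, and consumes energy $g_r(\omega_r)$. Each $g_r$ is continuous, convex and nondecreasing. The input is rational, and $g_r$ can be evaluated exactly in polynomial time.

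In each slot, every device has one task and a nonempty list of *routes*. A route consists of at most $k$ resources, an amount of work $w_r>0$ on each of them, and a fixed delay $d\ge0$. Works and delays may depend on the device, the route and the slot.

In [1], a route consists of an access link, a fronthaul link and a server. The speed of a link is its fixed bandwidth, and the work on it is the data length divided by the spectrum efficiency. The work on a server is the task size divided by the suitability parameter.

### B. Problem Formulation

*1) System States:* The state $\beta_t$ consists of the route lists and an electricity price $p_t\ge0$. It is observed at the start of slot $t$.

*2) Online Decisions:* A decision $\alpha_t$ selects a route for each device and a speed for each resource. It also gives each device $i$ a share $\phi_{ir}>0$ of each resource on its route, with $\sum_i\phi_{ir}\le1$.

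*3) Objective and Constraint:* Let $d_i$ and $w_{ir}$ refer to the route selected for device $i$. The latency and energy cost are
$$L_t=\sum_{i}\Big(d_i+\sum_{r\text{ on the route of }i}\frac{w_{ir}}{\phi_{ir}\,\omega_r}\Big),\qquad C_t=p_t\sum_r g_r(\omega_r).$$
The online problem is
$$\min\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[L_t]\quad\text{s.t.}\quad \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[C_t]\le\bar C.\tag{P1}$$
We write $L^*$ for its infimum over all policies, including those that know future states and have unlimited computing power.

## IV. Problem Simplification and Complexity

In this section we fix a slot and omit $t$. By the Cauchy–Schwarz inequality, the smallest total latency on resource $r$ for given routes and speeds is
$$\Big(\sum_i\sqrt{w_{ir}}\Big)^2\Big/\,\omega_r,\tag{1}$$
as in [1].

### A. From Decisions to Plans

We let each task request its own shares and speeds, which makes energy linear in the choices. Put $\eta=10^{-6}/k$ and $G=I(1+1/\eta)$. A *plan* $e$ of device $i$, written $e\in i$, is a route together with the following for each resource $r$ on it:

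- a share $\theta_{er}\in\{1/G,2/G,\dots,1\}$;
- a speed $\omega_{er}\le F_r^U$ of the form $F_r^L(1+\eta)^h$, for an integer $h\ge0$.

Off the route, $\theta_{er}=0$. On the route, put $u_{er}=\sqrt{w_{er}/\omega_{er}}$ and $s_{er}=u_{er}/\theta_{er}$. The nominal latency and cost of $e$ are the following sums over its route:
$$\hat L_e=d_e+\sum_r u_{er}s_{er},\qquad \hat C_e=p\sum_r\theta_{er}\big(g_r(\omega_{er})-g_r(F_r^L)\big).$$
Let $C^0=p\sum_r g_r(F_r^L)$. A *profile* contains one plan per device. It is *admissible* if its shares sum to at most 1 on every resource.

**Lemma 1.** (a) For every decision $\alpha$, some admissible profile satisfies $\sum_e\hat L_e\le(1+\eta)^2L(\alpha)$ and $C^0+\sum_e\hat C_e\le C(\alpha)$.

(b) From any profile, admissible or not, one can compute in polynomial time a decision with cost at most $C^0+\sum_e\hat C_e$ and latency at most $(1+\eta)(\sum_e d_e+\sum_r\Phi_r)$. Here
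$$\Phi_r=\sum_e u_{er}\max\Big\{s_{er},\ \sum_f u_{fr}\Big\},\tag{2}$$
where $e$ and $f$ range over the plans of the profile that use $r$.

*Proof.* (a) Round every speed down to the grid, and replace each share $\phi$ by $\theta=\lceil(G-I)\phi\rceil/G$. Then $\theta\ge\phi/(1+\eta)$, and the new shares on a resource sum to at most 1. This gives the latency bound. The cost bound follows from the monotonicity of $g_r$.

(b) Fix $r$ and omit its index. Let $\tau_e=\min\{\theta_e,u_e/\sum_fu_f\}$, rounded down to a rational within a factor $1+\eta$. Then $\sum_e\tau_e\le1$. Set
$$\omega=\sum_e\tau_e\omega_e+\Big(1-\sum_e\tau_e\Big)F^L,\qquad \phi_e=\tau_e\omega_e/\omega.$$
These choices are feasible. The latency of $e$ on $r$ is $u_e^2/\tau_e$, which gives (2). By convexity and $\tau_e\le\theta_e$, we have $g(\omega)-g(F^L)\le\sum_e\theta_e(g(\omega_e)-g(F^L))$. □

### B. Hardness of Approximation

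**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for every fixed $k\ge C_0^2$, unless NP ⊆ BPP. No randomized algorithm with expected polynomial running time has expected one-slot latency within a factor $2-C_0/\sqrt k$ of the optimum. This holds even with unit works, fixed unit speeds, no fixed delays and no energy cost.*

*Consequently, even under a constant state, no controller with polynomial time per slot guarantees expected average latency $(2-C_0/\sqrt k)L^*$ at a polynomially bounded horizon.*

We use two published results.

*Label cover* [15], [18], [19]. An instance is a biregular bipartite graph on $\mathcal U\cup\mathcal V$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if $\pi_{uv}$ sends the label of $u$ to that of $v$. There is an absolute constant $c_0$ with the following property. For each fixed $\epsilon\le1/2$, it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than an $\epsilon$ fraction of the edges, even with $|\Sigma|,|\Sigma'|\le\epsilon^{-c_0}$.

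*Balls and bins* [20]. Suppose balls choose bins independently, possibly with different distributions. Then the occupancies $n_s$ satisfy $\mathbb E\prod_sF(n_s)\le\prod_s\mathbb EF(n_s)$ for every nonnegative nondecreasing $F$.

*Proof of Theorem 1.* By Bertrand's postulate, choose a prime $q$ with $\sqrt{k/8}<q\le\sqrt{k/2}$. Our choice of $C_0$ will ensure $q\ge3$. Start from label cover with $\epsilon=q^{-5}$.

*Construction.* The devices are the triples $(u,a,z)\in\mathcal U\times\mathbb F_q\times\{1,\dots,|\mathcal V|\}$. There are $N=q|\mathcal U||\mathcal V|$ of them. For each $v\in\mathcal V$ create $q|\mathcal U|$ *blocks*, so that there are also $N$ blocks. Each block has its own $q^2$ resources, identified with $\mathbb F_q^2$.

For each block of $v$, independently choose a uniformly random function $H:\Sigma'\to\mathbb F_q$. For each $a\in\mathbb F_q$, independently choose a *member* $(u,a,z)$ of the block, where $u$ is a uniform neighbor of $v$ and $z$ is uniform.

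Device $(u,a,z)$ has one route for each $\sigma\in\Sigma$. In every block of which the device is a member, this route uses the $q$ points of the line with intercept $a$ and slope $H(\pi_{uv}(\sigma))$.

By biregularity, the number $m$ of memberships of a device has mean $q$ and variance at most $q$. Delete all its memberships beyond the first $2q$. Routes then have at most $2q^2\le k$ resources. Since $(m-2q)^+\le(m-q)^2/(4q)$, the expected number of deletions is at most $N/4$. With probability at least $3/4$, there are at most $N$ deletions.

*Latency of a block.* By (1), a resource with $h$ users has latency $h^2$. Consider a block before the deletions. Let $n_s$ count its members with slope $s$, and put $Z=\sum_sn_s^2$. Its lines have distinct intercepts, so two of them are disjoint if their slopes agree and meet once otherwise. The latency of the block is therefore
$$q^2+(q^2-Z).\tag{3}$$
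A deletion lowers this by at most $3q$.

*Completeness.* A satisfying labeling gives $Z=q^2$ in every block. Hence the optimum is at most $q^2N$.

*Soundness.* Fix a label in $\Sigma$ for each device, before the blocks are sampled. For $v\in\mathcal V$, let $R_v$ be the distribution of the projected label of $(u,a,z)$, where the neighbor $u$ and the values $a,z$ are uniform.

The average of $\max_bR_v(b)$ over $v$ is at most $q^{-5}$. To see this, label each $v$ by a maximizer, and label each $u$ as $(u,a,z)$ for random $a,z$. The expected fraction of satisfied edges is that average.

Call $v$ *good* if $\max_bR_v(b)\le q^{-4}$. At most a $1/q$ fraction of the vertices are not good, and their blocks contribute at most $qN$ to $\sum Z$.

Consider a block of a good vertex. The conditional mean
$$\mathbb E[n_s\mid H]=q\sum_bR_v(b)\mathbf 1[H(b)=s]$$
has expectation 1. By Hoeffding's inequality, it exceeds 2 with probability at most $e^{-2q^2}$. Put $\zeta=(\ln q)/(2q)$. The functions $H$ for which some conditional mean exceeds 2 contribute at most $qe^{-2q^2}q^{q/2}\le1$ to $\mathbb Ee^{\zeta Z}$.

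For every other $H$, we have $\Pr(n_s=h\mid H)\le2^h/h!$. Since $(1+\ln h)/h$ decreases for $h\ge1$, we also have $e^{\zeta h^2}\le(eh)^{h/2}$ for $1\le h\le q$. Using $e^t-1\le te^t$,
$$\mathbb E[e^{\zeta n_s^2}\mid H]\le1+c_1\zeta,\qquad c_1=\sum_{h\ge1}\frac{2^hh^2(eh)^{h/2}}{h!}<\infty.$$
Given $H$, the slopes are independent. The balls and bins inequality thus gives
$$\mathbb Ee^{\zeta Z}\le1+e^{c_1\zeta q}\le q^{c_1/2+1}.$$

The blocks are independent, and there are at most $q^{5c_0N}$ labelings of the devices. Put $c_2=c_1+10c_0+4$. By Markov's inequality and a union bound, the probability that some labeling has $\sum Z\ge c_2qN$ over its good blocks is at most
$$q^{(5c_0+c_1/2+1-c_2/2)N}=q^{-N}.$$
Now account for the other blocks and for the deletions in (3). With probability at least $2/3$, every decision has latency at least
$$\big(2-(c_2+4)/q\big)\,q^2N.\tag{4}$$

Take $C_0=3(c_2+4)$, so that $C_0/\sqrt k>(c_2+4)/q$. On satisfiable instances, an algorithm with ratio $2-C_0/\sqrt k$ falls below (4) with constant probability, by Markov's inequality. Repeating it decides the label cover gap problem with bounded error. For the online statement, repeat the instance in every slot and return the best decision made. □

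*Remark.* For prime $k$, take one device per slope in $\mathbb F_k$, and let its routes be the lines of $\mathbb F_k^2$ with that slope. This is the classical finite-plane example for fractional matchings [21]. With unit works and speeds, every choice of routes has latency $2k^2-k$. The relaxation of [5] has value $k^2$, obtained by giving each line weight $1/k$. A stronger relaxation is therefore needed to match Theorem 1.

## V. Algorithm Design

The controller keeps a virtual queue $Q_t$ of overspending and has a parameter $V>0$. In slot $t$, with $\lambda=Q_t/V$, it approximately solves
$$\min_\alpha\ L(\alpha)+\lambda C(\alpha).\tag{P2}$$

> **Algorithm 1: Online controller**
>
> Set $Q_1=0$. In each slot $t$:
> 1. Observe $\beta_t$ and run Algorithm 2 with $\lambda=Q_t/V$.
> 2. Apply the resulting decision.
> 3. Set $Q_{t+1}=\max\{Q_t+C_t-\bar C,\,0\}$.

### A. Algorithm Design for P2

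A plan $e$ *holds* resource $r$ if $\theta_{er}>1/2$. Two plans *conflict* if they hold a common resource. A *scope* is a set of at most $4k$ devices and resources. A plan is *visible* from a scope $S$ if its device is in $S$ or it holds a resource in $S$.

The relaxation has the following nonnegative variables:

- $x_e$ for each plan;
- $y_{ef}=y_{fe}$ for each pair of plans of different devices;
- a probability distribution $\mathcal D_S$ for each scope $S$. It is over sets $X$ of plans visible from $S$ that contain at most one plan per device and no two distinct conflicting plans.

Each such set has $|X|\le|S|$. The relaxation is
$$\begin{aligned}\min\quad&(1+\eta)^{-2}\sum_ex_e\hat L_e+\lambda\Big(C^0+\sum_ex_e\hat C_e\Big)\\ \text{s.t.}\quad&\sum_{e\in i}x_e=1,\quad\sum_e\theta_{er}x_e\le1,\quad\sum_f\theta_{fr}y_{ef}\le x_e,\\ &\Pr_{X\sim\mathcal D_S}(e\in X)=x_e,\quad\Pr_{X\sim\mathcal D_S}(e,f\in X)=y_{ef}.\end{aligned}\tag{LP}$$
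The first line of constraints is imposed for all devices, resources and plans. The second is imposed for all scopes $S$ and all plans and pairs visible from $S$.

An admissible profile gives a feasible solution: take $X$ to be its plans visible from $S$. By Lemma 1(a), the optimum of (LP) is at most that of (P2). There are $n^{O(k)}$ plans and scopes, so (LP) has size $n^{O(k^2)}$.

The constraints have three consequences. First, $X\sim\mathcal D_S$ contains exactly one plan of each device in $S$. Second, $y_{ef}=0$ for conflicting plans. Third, the scope $\{r\}$ shows that
$$\sum_{e\text{ holds }r}x_e\le1.\tag{5}$$

> **Algorithm 2: One-slot algorithm**
> 1. Solve (LP).
> 2. With probability $50/51$, let all devices draw their plans independently from $x$. Otherwise, run the dependent rounding of Section V-B.
> 3. Convert the profile to a decision by Lemma 1(b).

### B. Dependent Rounding

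The dependent rounding runs *tilt rounding* or *window rounding*, each with probability $1/2$. Both are defined below. Throughout, $P_{ef}$ refers to plans $e\in i$ and $f\in j$ with $i\ne j$, and sums involving $P_{ef}$ are over ordered pairs.

**Theorem 2.** *Given a feasible solution of (LP), the dependent rounding returns a profile in expected time polynomial in the size of that solution, with the following properties.*

1. *Each plan $e$ is chosen with probability $x_e$.*
2. *$P_{ef}\le2x_ex_f+y_{ef}/2$.*
3. *Let $\delta=1/(75\sqrt k)$. For every resource $r$ and all numbers $u_e\ge0$,*
$$\sum_{e,f\text{ hold }r}P_{ef}\,u_eu_f\le(1-\delta)\Big(\sum_{e\text{ holds }r}x_eu_e\Big)^2.$$

We first introduce notation. For any two plans, possibly equal or of the same device, let $c(e,g)=1$ if they hold a common resource, and $c(e,g)=0$ otherwise. For a device $l$, put $a_{el}=\sum_{g\in l}x_gc(e,g)$. By (5),
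$$0\le a_{el}\le1,\qquad\sum_la_{el}\le k.\tag{6}$$

Each device $l$ and ordered pair $g,g'\in l$ define a *window* $W$ of weight $x_gx_{g'}$. It consists of the at most $2k$ resources held by $g$ or $g'$. A plan *meets* $W$ if it holds a resource of $W$. Let $\Gamma_{ef}$ be the total weight of the windows met by both $e$ and $f$. Then
$$\Gamma_{ee}\le2k,\qquad\Gamma_{ef}\ge\sum_la_{el}a_{fl}.\tag{7}$$
The first bound follows from (6). The second counts the windows with $c(e,g)=c(f,g')=1$.

A device in a subscript denotes an average over its plans. Thus $\Gamma_{ej}=\sum_{f'\in j}x_{f'}\Gamma_{ef'}$, and $\Gamma_{if}$ and $\Gamma_{ij}$ are defined similarly. Put
$$\hat\Gamma_{ef}=\Gamma_{ef}+\Gamma_{ej}+\Gamma_{if}+\Gamma_{ij}.$$

In both roundings, each device independently becomes a *leader* or a *follower* with probability $1/2$. Plans receive random scores $Y_e$, and we write $\bar Y_i=\sum_{e\in i}x_eY_e$. Given all other randomness, the followers make their final choices independently.

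*1) Tilt Rounding:* Let $M=\lceil8\sqrt k\rceil$ and $\gamma=1/(2M)$, so that
$$\frac1{18\sqrt k}\le\gamma\le\frac1{16\sqrt k}.\tag{8}$$
Each leader $l$ draws two independent plans $g_l,g_l'$ from $x$ and chooses $g_l$. For a plan $e$ of a follower $i$, define
$$N_e=\sum_{l\text{ leader}}\big(c(e,g_l)-c(e,g'_l)\big),\qquad Y_e=\gamma\operatorname{clip}(N_e),$$
where clip truncates to $[-M,M]$. The follower chooses $e$ with probability $x_e(1-Y_e+\bar Y_i)$. This is a distribution because $|Y_e|\le1/2$.

**Lemma 2.** Tilt rounding has marginals $x$ and satisfies $P_{ef}\le2x_ex_f$. For conflicting $e,f$,
$$P_{ef}\le x_ex_f\Big(1-0.48\gamma+\frac\gamma2(a_{ej}+a_{fi})+\frac{\gamma^2}4\hat\Gamma_{ef}\Big).$$

*Proof.* Condition on the set of leaders. Each $N_e$ is symmetric, so $\mathbb EY_e=0$ and the marginals are $x$. Leaders choose independently, and a follower chooses $e$ with conditional probability at most $2x_e$. Hence $P_{ef}\le2x_ex_f$.

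Now let $e$ and $f$ conflict. If both devices are leaders, $P_{ef}=x_ex_f$.

*One follower and one leader.* Suppose $i$ follows and $j$ leads. For $e'\in i$, let $N'$ be $N_{e'}$ without the term of $j$. By (6), it is symmetric with variance at most $2k$. The function $\psi(t)=\gamma\,\mathbb E\operatorname{clip}(N'+t)$ is odd, so $\psi(t)=\gamma_{e'}t$ for $t\in\{-1,0,1\}$, where
$$\gamma_{e'}=\gamma\Pr(-M\le N'\le M-1)\in[0.96\gamma,\gamma]$$
by Chebyshev's inequality. It follows that
$$\mathbb E[Y_{e'}\mid g_j=f]=\gamma_{e'}\big(c(e',f)-a_{e'j}\big).$$
For $e'=e$ this is at least $0.96\gamma-\gamma a_{ej}$. Its average over $e'\in i$ is at most $\gamma a_{fi}$. Therefore
$$P_{ef}\le x_ex_f\big(1-0.96\gamma+\gamma a_{ej}+\gamma a_{fi}\big).$$
The same bound holds with the roles reversed.

*Two followers.* Here $P_{ef}=x_ex_f\big(1+\mathbb E[(Y_e-\bar Y_i)(Y_f-\bar Y_j)]\big)$. We claim that
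$$|\mathbb E[Y_{e'}Y_{f'}]|\le\gamma^2\Gamma_{e'f'}\qquad\text{for all }e'\in i,\ f'\in j.$$
Reveal the leaders' draws one at a time. Given the past, let $F_{e'}(g)$ be the conditional mean of $Y_{e'}$ when the next draw, of leader $l$, equals $g$. Since clip is 1-Lipschitz,
$$|F_{e'}(g)-F_{e'}(g')|\le\gamma|c(e',g)-c(e',g')|.$$
The conditional covariance of the two martingale increments is
$$\tfrac12\,\mathbb E_{g,g'}\big[(F_{e'}(g)-F_{e'}(g'))(F_{f'}(g)-F_{f'}(g'))\big],$$
where $g,g'$ are independent plans of $l$. Its absolute value is at most $\gamma^2/2$ times the weight of the windows of $l$ met by both plans. Summing over the two draws of every leader proves the claim. Hence $P_{ef}\le x_ex_f(1+\gamma^2\hat\Gamma_{ef})$.

Averaging over the four assignments of roles proves the lemma. □

Tilting gains order $1/\sqrt k$. It can fail when plans have many common neighbors, or when one plan conflicts with most plans of another device. The next rounding compensates for these losses.

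*2) Window Rounding:* We build a finite measure $\nu$ on *events*. An event may *offer* plans, at most one per device, and may send *signals* $\pm1$ to plans. Put $\varepsilon=1/(12k)$.

The *experiment at a window $W$* has two steps. First, sample a set from $\mathcal D_W$, and let $K$ be the set of its devices. Then sample $X\sim\mathcal D_{W\cup K}$ afresh. This is well defined because $|W\cup K|\le4k$.

A window $W$ of weight $w$ contributes three types of events.

- *Positive events* have total measure $\varepsilon w$. Run the experiment, offer $X$, and signal $+1$ to all plans that meet $W$.
- *Negative events* have total measure $\varepsilon w$. Offer nothing, and signal $-1$ to all plans that meet $W$.
- *Twin events* have total measure $2\varepsilon w$. Run the experiment, let $S$ be the set of devices of $X$, and offer a fresh sample of $\mathcal D_S$. Send no signal.

Let $A_f$ be the set of events that offer $f$, and let $A_j=\bigcup_{f\in j}A_f$. Let $J_e$ be the set of events that signal $e$. Write $\nu^+$ for the restriction of $\nu$ to positive events.

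In the experiment,
$$\Pr(j\in K)=\sum_{f'\in j\text{ meets }W}x_{f'},\qquad\Pr(f\in X\mid K)=x_f\,\mathbf 1[f\text{ meets }W\text{ or }j\in K].\tag{9}$$
By (7) and (9), the positive events in which $f$ is visible from $W\cup K$ have measure at most $4k\varepsilon=1/3$. Hence
$$\nu^+(A_f)\le x_f/3,\qquad\nu^+(A_e\cap A_f)\le y_{ef}/3.\tag{10}$$
Twin events offer $f$ with measure $2x_f\nu^+(A_j)\le2x_f/3$. The events that signal $e$ have measure $2\varepsilon\Gamma_{ee}\le1/3$.

We can therefore add events that only offer a single plan, until $\nu(A_f)=x_f$ for every $f$. We also add events that only signal a single plan, with both signs equally likely, until $\nu(J_e)=1$ for every $e$.

Now draw an i.i.d. sequence of events with probabilities proportional to $\nu$. A leader chooses the first plan offered to it. The score $Y_e$ is the first signal received by $e$. A follower $i$ chooses $e$ with probability $x_e\big(1-(Y_e-\bar Y_i)/8\big)$.

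All measures can be computed by enumeration. The total measure is at most three times the number of plans, and $\nu(A_j)=\nu(J_e)=1$. So the expected number of draws needed is polynomial.

**Lemma 3.** Let $A,A'$ be sets of events of measure 1, and let $\xi,\xi'$ be the first events drawn in them. If $\int_AF\,d\nu=\int_{A'}F'\,d\nu=0$, then
$$\mathbb E[F(\xi)F'(\xi')]=\frac1{\nu(A\cup A')}\int_{A\cap A'}FF'\,d\nu,$$
and the denominator lies in $[1,2]$.

*Proof.* Consider the first event drawn in $A\cup A'$. If it lies in $A\cap A'$, it equals both $\xi$ and $\xi'$. Otherwise it determines one of them, and the other is a fresh draw whose factor has mean zero. □

**Lemma 4.** Window rounding has marginals $x$ and satisfies $P_{ef}\le2x_ex_f+y_{ef}$. For conflicting $e,f$,
$$P_{ef}\le x_ex_f\Big(1-\frac{\hat\Gamma_{ef}}{512k}\Big).$$

*Proof.* The marginals follow from $\nu(A_f)=x_f$ and $\mathbb EY_e=0$. If either device is a follower, then $P_{ef}\le\frac54x_ex_f$. We again condition on the roles.

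*Two leaders.* Let $\kappa=\nu^+(A_i\cap A_j)\le1/3$. The twin events in $A_i\cap A_j$ have measure $2\kappa$, and the pair that they offer to $i,j$ has distribution $y$. Apply Lemma 3 to $\mathbf 1_{A_e}-x_e$ on $A_i$ and $\mathbf 1_{A_f}-x_f$ on $A_j$. This gives
$$\begin{aligned}\nu(A_i\cup A_j)(P_{ef}-x_ex_f)={}&\nu^+(A_e\cap A_f)+2\kappa y_{ef}-\kappa x_ex_f\\&-x_f\nu^+(A_e\cap A_j)-x_e\nu^+(A_i\cap A_f).\end{aligned}$$
By (10), the right side is at most $y_{ef}$. This completes the proof of the general bound.

Suppose $e$ meets $W$ and $j\in K$. Then $X$ surely contains a plan of $j$, and it contains $e$ with probability $x_e$. By (9), $\nu^+(A_e\cap A_j)\ge\varepsilon x_e\Gamma_{ej}$. Symmetrically, $\nu^+(A_i\cap A_f)\ge\varepsilon x_f\Gamma_{if}$. Summing the first bound over $e\in i$ gives $\kappa\ge\varepsilon\Gamma_{ij}$. For conflicting plans $y_{ef}=0$, so
$$P_{ef}\le x_ex_f\Big(1-\frac\varepsilon2(\Gamma_{ej}+\Gamma_{if}+\Gamma_{ij})\Big).\tag{11}$$

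*One follower and one leader.* Suppose $i$ follows and $j$ leads. Let $\chi_f$ indicate that $j$ chooses $f$. Only positive events both signal and offer. So for $e'\in i$, Lemma 3 gives
$$\mathbb E[Y_{e'}\chi_f]=\frac{\nu(J_{e'}\cap A_f)-x_f\,\nu(J_{e'}\cap A_j)}{\nu(J_{e'}\cup A_j)}.$$
By (9),
$$\varepsilon x_f\Gamma_{e'f}\le\nu(J_{e'}\cap A_f)\le\varepsilon x_f(\Gamma_{e'f}+\Gamma_{e'j}).$$
Summing the upper bound over the plans of $j$ gives $\nu(J_{e'}\cap A_j)\le2\varepsilon\Gamma_{e'j}$. Thus
$$\mathbb E[Y_e\chi_f]\ge\varepsilon x_f\big(\tfrac12\Gamma_{ef}-2\Gamma_{ej}\big),\qquad\mathbb E[\bar Y_i\chi_f]\le\varepsilon x_f(\Gamma_{if}+\Gamma_{ij}).$$
Since $P_{ef}=x_e\,\mathbb E[(1-(Y_e-\bar Y_i)/8)\chi_f]$, we obtain
$$P_{ef}\le x_ex_f\Big(1+\frac\varepsilon8\big(-\tfrac12\Gamma_{ef}+2\Gamma_{ej}+\Gamma_{if}+\Gamma_{ij}\big)\Big).\tag{12}$$
With the roles reversed, $\Gamma_{ej}$ and $\Gamma_{if}$ are exchanged.

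*Two followers.* The events that signal both $e'\in i$ and $f'\in j$ have measure $2\varepsilon\Gamma_{e'f'}$, and they send equal signs to both. Lemma 3 gives $0\le\mathbb E[Y_{e'}Y_{f'}]\le2\varepsilon\Gamma_{e'f'}$. Hence
$$P_{ef}\le x_ex_f\Big(1+\frac\varepsilon{32}(\Gamma_{ef}+\Gamma_{ij})\Big).\tag{13}$$

Averaging (11), both versions of (12), and (13) gives
$$P_{ef}\le x_ex_f\Big(1-\frac\varepsilon4\Big[\frac3{32}\Gamma_{ef}+\frac18(\Gamma_{ej}+\Gamma_{if})+\frac7{32}\Gamma_{ij}\Big]\Big).$$
Finally, $\frac\varepsilon4\cdot\frac3{32}=\frac1{512k}$. □

*Proof of Theorem 2.* Properties 1 and 2 follow from Lemmas 2 and 4. By (8), $1/(512k)\ge\gamma^2/2$. Average the two lemmas and use (7). For conflicting plans this gives
$$P_{ef}\le x_ex_f\Big(1-0.24\gamma+\frac\gamma4(a_{ej}+a_{fi})-\frac{\gamma^2}8\sum_la_{el}a_{fl}\Big).\tag{14}$$

Fix $r$, and restrict $e$ and $f$ to the plans that hold it. Any two of these plans conflict. Define
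$$\mu_l=\sum_{e\in l}x_eu_e,\quad\mu=\sum_l\mu_l,\quad\Pi=\sum_l\mu_l^2,\quad h_l=\sum_ex_eu_ea_{el}.$$
Multiply (14) by $u_eu_f$ and sum over pairs from different devices. The omitted pairs from a single device have total weight $\Pi$, and each satisfies $\sum_la_{el}a_{fl}\le k$ by (6). Therefore
$$\sum P_{ef}u_eu_f\le(1-0.24\gamma)(\mu^2-\Pi)+\sum_l\Big(\frac\gamma2\mu_lh_l-\frac{\gamma^2}8h_l^2\Big)+\frac{\gamma^2k}8\Pi.$$
Each term of the middle sum is at most $\mu_l^2/2$, by completing the square. The coefficient of $\Pi$ is then at most $-1+0.24\gamma+\frac12+\frac1{2048}$, which is negative. Since $0.24\gamma\ge\delta$, property 3 follows. □

### C. Performance Analysis

**Theorem 3.** *In the model of Section III, for every state and every $\lambda\ge0$, Algorithm 2 runs in expected time $n^{O(k^2)}$ and returns a decision satisfying*
$$\frac{\mathbb E[L]}{\rho_k}+\lambda\,\mathbb E[C]\le\min_\alpha\big(L(\alpha)+\lambda C(\alpha)\big),\qquad\rho_k=2-\frac1{4000\sqrt k}.$$

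*Proof.* Fix a resource $r$, omit its index, and consider only the plans that use it. Put $m_e=x_e\theta_e$ and
$$\Lambda=\sum_ex_eu_es_e=\sum_em_es_e^2.$$
We show that
$$\mathbb E\Phi\le(2-\delta/51)\Lambda.\tag{15}$$
If $\Lambda=0$, the resource is never used. Otherwise, scale all $u_e$ and $s_e$ by a common factor so that $\Lambda=1$. Since $\sum_em_e\le1$, we then have
$$\sum_ex_eu_e=\sum_em_es_e\le1,\qquad\sum_ex_eu_e^2\le1.\tag{16}$$

Let $\Delta=1-\sum_{e\text{ holds }r}x_eu_e\in[0,1]$. Put $z_e=(s_e-1)^2$ if $e$ holds $r$, and $z_e=1+s_e^2$ otherwise. Expanding the squares gives
$$\sum_em_ez_e\le2\Delta.\tag{17}$$

*Independent rounding.* Fix a plan $e$, and let $U$ be the sum of $u_f$ over the plans chosen by the other devices. By (16), $\mathbb EU\le1$ and $\mathbb EU^2\le2$. Since $u_e\le s_e$,
$$\mathbb E\max\{s_e,u_e+U\}\le s_e+1.$$

If $e$ does not hold $r$, then $u_e\le s_e/2$, and this bound improves. With $b=\min\{s_e/2,1\}$,
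$$\max\{s_e,u_e+U\}-s_e\le(U-b)^+\le(1-b)U+b(U-1)^+.$$
As $(U-1)^+\le U^2/4$, the expectation of the right side is at most $1-b/2$.

We also have $s_e(1-b/2)\le0.4(1+s_e^2)$. For $s_e\le2$, this holds because $0.65s^2-s+0.4$ has no real root. For $s_e\ge2$, the left side is $s_e/2$. Summing over plans in (2) and using (17),
$$\mathbb E\Phi\le1+(1-\Delta)+0.4\cdot2\Delta=2-\Delta/5.\tag{18}$$

*Dependent rounding.* By (2) and $u_e\le s_e$,
$$\mathbb E\Phi\le1+\sum P_{ef}u_eu_f.$$
By Theorem 2, the pairs in which both plans hold $r$ contribute at most $1-\delta$.

Every other pair satisfies $s_es_f\le z_e+z_f$. This is clear if neither plan holds $r$. If only $f$ holds $r$, then
$$s_es_f=s_e+s_e(s_f-1)\le\frac{1+s_e^2}2+\frac{s_e^2+(s_f-1)^2}2\le z_e+z_f.$$
Property 2 of Theorem 2 and the constraints of (LP) give $\sum_f\theta_fP_{ef}\le\frac52x_e$. So these pairs contribute at most
$$2\sum_e\theta_ez_e\sum_f\theta_fP_{ef}\le5\sum_em_ez_e\le10\Delta.$$
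Hence
$$\mathbb E\Phi\le2-\delta+10\Delta.\tag{19}$$

Combining (18) and (19) with weights $50/51$ and $1/51$ cancels $\Delta$ and proves (15).

Both roundings have marginals $x$. Lemma 1(b) therefore gives
$$\mathbb E[C]\le C^0+\sum_ex_e\hat C_e,\qquad\mathbb E[L]\le(1+\eta)\Big(2-\frac1{3825\sqrt k}\Big)\sum_ex_e\hat L_e.$$
Our choice of $\eta$ ensures $(1+\eta)^3\big(2-\frac1{3825\sqrt k}\big)\le\rho_k$. Thus $\mathbb E[L]/\rho_k+\lambda\mathbb E[C]$ is at most the optimum of (LP), and hence at most that of (P2). □

**Corollary 1.** Consider weighted congestion games with nonnegative affine resource costs and explicitly listed strategies of size at most $k$. For fixed $k$, the minimum social cost has a randomized $\rho_k$-approximation in expected polynomial time. For $k\ge C_0^2$, it has no such $(2-C_0/\sqrt k)$-approximation unless NP ⊆ BPP, even in unweighted games.

*Proof.* A resource with load $\ell$ contributes $a_r\ell^2+b_r\ell$ to the social cost. Use unit speeds. A player of weight $w$ gets work $a_rw^2$ on each resource of its strategy with $a_r>0$, and the terms $b_rw$ go into the fixed delay. By (1), the optimal latency of a choice of routes equals its social cost. Apply Theorem 3 with $\lambda=0$, and Theorem 1. □

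We now return to the online problem.

**Assumption 1.** The states $\beta_t$ are independent, and $\beta_{t+D}$ has the same distribution as $\beta_t$. There is a constant $B$ with $|C_t-\bar C|\le B$ for all states and decisions. Problem (P1) is feasible, with $L^*<\infty$.

The first condition includes the periodic trends with i.i.d. noise considered in [1]. The controller needs to know neither $D$ nor the distributions.

**Theorem 4.** *Under Assumption 1, for every horizon $T$ divisible by $D$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E[L_t]\le\rho_kL^*+\frac{B^2D}V,\qquad\frac1T\sum_{t=1}^T\mathbb E[C_t]\le\bar C+\sqrt{\frac{2VL^*+B^2D}T}.$$

*Proof.* Define
$$\Psi_t(\lambda)=\mathbb E\min_\alpha\big[L_t(\alpha)+\lambda(C_t(\alpha)-\bar C)\big].$$
This function is $B$-Lipschitz in $\lambda$ and periodic in $t$. Every policy satisfies $\mathbb E[L_t]+\lambda(\mathbb E[C_t]-\bar C)\ge\Psi_t(\lambda)$. Taking long-run averages for feasible policies gives
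$$\sum_{t=1}^D\Psi_t(\lambda)\le DL^*\qquad\text{for all }\lambda\ge0.\tag{20}$$

The queue satisfies $Q_{t+1}^2\le Q_t^2+2Q_t(C_t-\bar C)+B^2$. Since $\beta_t$ is independent of $Q_t$, Theorem 3 gives
$$\frac V{\rho_k}\mathbb E[L_t]+\frac12\mathbb E[Q_{t+1}^2-Q_t^2]\le V\,\mathbb E\Psi_t(Q_t/V)+\frac{B^2}2.$$
In a period starting at slot $t_0$, we have $|Q_t-Q_{t_0}|\le(t-t_0)B$. Hence
$$V\Psi_t(Q_t/V)\le V\Psi_t(Q_{t_0}/V)+(t-t_0)B^2.$$
Sum over the period, apply (20) with $\lambda=Q_{t_0}/V$, and sum over all periods. This yields
$$\frac V{\rho_k}\sum_{t=1}^T\mathbb E[L_t]+\frac12\mathbb E[Q_{T+1}^2]\le T\Big(VL^*+\frac{B^2D}2\Big).$$
The latency bound follows because $\rho_k\le2$. The cost bound follows from $\sum_{t\le T}(C_t-\bar C)\le Q_{T+1}$ and Jensen's inequality. □

## VI. Conclusion

We have studied energy-aware offloading with explicitly listed routes of at most $k$ resources and convex nondecreasing power curves. For fixed $k$, the best latency ratio achievable in randomized polynomial time is $2-\Theta(1/\sqrt k)$, unless NP ⊆ BPP. The upper bound holds online under Assumption 1, while the lower bound already holds for one slot with fixed speeds. Frequency ranges, the energy budget and periodic states therefore do not change the order of the threshold.

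For the three-resource model of [1], the result replaces $2.62R_F$ by a constant below 2. The exact ratio for small $k$ remains open, as does the question of whether an advantage of order $1/\sqrt k$ can be obtained in time polynomial in $k$.
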